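# Superposition versus Concatenation: The Best-Case Gain of Linear Binding Is min(N, SNR) up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-input-multiple-output networks bind $N$ inputs with keys, add them into one vector, and classify all of them from the sum. The same vector could instead hold $N$ short linear compressions side by side. We determine how much narrower superposition can be than this concatenation, for linear binding, unrestricted decoders, and independent inputs that carry isotropic Gaussian noise. If concatenation is allowed a constant slack in error, the largest gain over all classification tasks with signal-to-noise ratio at most $P$ is $\min(N,P)$, up to logarithmic factors. The upper bound holds for all keys, random or trained. For the lower bound we construct, for every $\varepsilon>0$ and all large $N$, a task in dimension $D=\mathrm{poly}(N)$ with two properties. A ReLU network of width $O(D)$ and polylogarithmic depth classifies $N$ inputs from their $D$-dimensional superposition with vanishing error. Yet after any linear compression of a *single* input to $(1-\varepsilon)D$ dimensions, every classifier is within $O(1/D)$ of chance. The direct sum property therefore fails for real linear sketches by asymptotically the largest possible factor.

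## 1 Introduction

The cost of neural inference has prompted architectures that serve several inputs in one pass [1, 2]. The MIMONets of Menet et al. [1] do so with the operations of vector-symbolic architectures (VSAs). Each input is bound with a key, the results are added, and one nonlinear network processes the sum. The premise is that a shared distributed representation uses a fixed width better than concatenation does.

This premise has a simple competitor. If each input can be compressed linearly to $D/N$ numbers, then $N$ inputs fit into width $D$ without any interference. Menet et al. expect superposition and model downsizing to draw on different resources. They also list the need for large, often over-parametrized models as a limitation. This leaves a basic question: does superposition merely fill width that one input does not need, or can it carry many inputs when there is no width to spare?

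We answer this question through the following contributions:

(1) We prove a limit for every linear binding (Section 3). For inputs with isotropic Gaussian noise and signal-to-noise ratio $P$, any $N$-channel scheme of width $D$ yields a single-input scheme of width $O((1+P)D/N)$, at an arbitrarily small constant loss in accuracy.

(2) We construct tasks on which $N$ inputs fit into essentially the width that one input needs (Section 4). Binding is the Hadamard product with bipolar keys. The single-input lower bound covers every real linear compression and every decoder. It can be made $(1-\varepsilon)D$ with $N=D^{\Omega(1)}$ channels, or $\Omega(D)$ with about $D^{1-\varepsilon}$ channels.

(3) We conclude that the best-case gain over concatenation is $\min(N,P)$, up to logarithmic factors (Section 5). On the constructed tasks, superposition also needs a factor $N/\mathrm{polylog}\,N$ fewer operations per input than any dense layered single-input network.

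## 2 Measuring the Gain of Superposition

**Tasks.** A task consists of a joint law of a signal $z\in\mathbb R^d$ and a label $y$ from a finite set, together with a noise level $\sigma>0$. The input is
$$x=z+\sigma g,$$
where $g$ is an independent standard Gaussian vector. The signal-to-noise ratio (SNR) is $\lambda_{\max}(\operatorname{Cov}z)/\sigma^2$. Logarithms are to base 2.

**Schemes.** An $N$-channel scheme of width $D$ consists of binding matrices $A^{(1)},\dots,A^{(N)}\in\mathbb R^{D\times d}$ and a decoder. For independent samples $(x^{(i)},y^{(i)})$, the decoder receives
$$s=\sum_{i=1}^N A^{(i)}x^{(i)}$$
and predicts all $N$ labels. It may be any randomized measurable map. Its error is the misclassification probability averaged over the channels. This model includes Hadamard binding, circular convolution, matrix binding, and any linear layer applied before binding.

Let $w_N(\delta)$ be the least width that achieves error at most $\delta$. Then
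$$w_1(\delta)\le w_N(\delta)\le N\,w_1(\delta).\tag{1}$$
The upper bound is concatenation. For the lower bound, keep the best channel and let the decoder sample the other inputs itself.

**Gain.** We define
$$\operatorname{gain}(N,P)=\sup\frac{N\,w_1(1/3)}{w_N(1/4)},$$
where the supremum is over tasks with SNR at most $P$ and $0<w_N(1/4)<\infty$. The two error levels favor concatenation. Any other fixed pair $0<\delta<\delta'<1/2$ gives the same results.

## 3 A Limit for Arbitrary Keys

Each channel is disturbed by the noise of all other channels. In a typical channel this disturbance is strong enough that a short random projection can imitate everything the decoder sees.

**Theorem 1 (SNR limit).** *For every task with SNR at most $P$, every $N$, and all $\delta\in[0,1]$ and $\varepsilon\in(0,1]$,*
$$w_1(\delta+\varepsilon)\le\frac{222\,(1+P)}{\varepsilon^3}\cdot\frac{w_N(\delta)}{N}.$$

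The proof is in Appendix A. The bound does not depend on the input dimension. At constant SNR and constant slack, no training of the keys or the network saves more than a constant factor over concatenation.

One real coordinate carries only about $\frac12\log(1+P)$ bits of the signal, so one might expect $\log P$ in place of $P$. The next section shows that a nearly linear dependence is necessary.

## 4 Aligned Superposition

Call $(\alpha,\beta)\in(0,1)^2$ *admissible* if some $q>1$ satisfies
$$\alpha<\Big(1-\frac1q\Big)\frac{2-(q+1)\beta}{2+2(q+1)\beta}.\tag{2}$$
Every $\beta<1$ is admissible with some $\alpha>0$: take $q$ close to 1. Every $\alpha<1$ is admissible with some $\beta>0$: take $q$ large and then $\beta$ small. Implicit constants below may depend on $\alpha$ and $\beta$.

**Theorem 2 (N inputs in the width of one).** *Let $(\alpha,\beta)$ be admissible. There is $\gamma>0$ such that, for all large $N$, some task with a uniform binary label, input dimension $D=(1+o(1))N^{1/\alpha}$ and SNR $N^{O(1)}$ has the following properties.*

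*(a) There are keys $a^{(i)}\in\{\pm1\}^D$ and a ReLU network that predicts the $N$ labels from $s=\sum_i a^{(i)}\odot x^{(i)}$ with error $O(N^{-\gamma})$. The network has width $O(D)$, depth $\mathrm{polylog}\,N$, and weights of $\mathrm{polylog}\,N$ bits. It needs only $O(\log N)$ bits of each coordinate of $s$.*

*(b) For every real matrix $A$ with at most $\beta D$ rows, every prediction of $y$ from $Ax$ has error at least $\frac12-O(1/D)$.*

*There is also such a task with SNR $O(N\log^4N)$, for which (b) holds with $cD/\log N$ in place of $\beta D$, where $c>0$ is a constant.*

### 4.1 The task

**Parameters.** Fix $q$ as in (2), and fix $\gamma\in(0,1]$ with $\alpha(1+\gamma)<1-1/q$. Let $L$ be the power of two in $[N^{1+\gamma},2N^{1+\gamma})$, and put
$$n=\lceil N^{1/\alpha}\rceil,\qquad \sigma^2=\frac1{1000N\log n},\qquad T=10(\log n+2)\sqrt{\log n}.$$
The amplitude $B$ satisfies $2T\le B\le N^{O(1)}$ and is chosen in Section 4.3.

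**A layered lattice.** Split $\{1,\dots,n\}$ into consecutive blocks. The first block is $\{1,\dots,L\}$. A later block that starts after position $j$ has length $\lceil j/\log n\rceil$, and the last one is cut off at $n$. There are $t=O(\log^2n)$ blocks.

Let $U$ be an $n\times n$ matrix with unit diagonal. Off the diagonal, $U_{ij}\in[0,1]$ if the block of $i$ precedes the block of $j$, and $U_{ij}=0$ otherwise. Lemma 2 in Appendix B selects $U$, with entries of $O(\log^3n)$ bits. Define the mutually dual lattices
$$\Lambda=\{v\in\mathbb R^n:Uv\in\mathbb Z^n\},\qquad\Gamma=\mathbb Z^nU,$$
where elements of $\Gamma$ are row vectors.

**Signals.** Draw a label $y\in\{0,1\}$ and a slot $J\in\{1,\dots,L\}$ independently and uniformly. Draw
$$v\in\Lambda+\tfrac y2e_J$$
with probability proportional to $\rho_B(v)=\exp(-\pi\|v\|^2/B^2)$.

The signal $z$ is $v$ followed by a tag that records $J$. Let $N'$ be the power of two in $[N,2N)$. Each of the $\log L$ bits of $J-1$ is written as $\pm1/\sqrt{N'}$ and repeated in a group of $N'$ coordinates. Thus $D=n+N'\log L=(1+o(1))n$.

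By Lemma 5 in Appendix C, $\mathbb E\langle\xi,v\rangle^2\le B^2$ for every unit vector $\xi$. The tag has second moment at most 1 in every direction. Hence
$$\mathrm{SNR}\le(B^2+1)/\sigma^2=O(B^2N\log N).\tag{3}$$

### 4.2 Computing in superposition

This subsection proves Theorem 2(a).

**Aligning the interference.** The key $a^{(i)}$ equals 1 on the first $n$ coordinates. On each tag group it equals row $i$ of an $N'\times N'$ Hadamard matrix. The first $n$ coordinates of $s$ are therefore $V+\eta$, where $V=\sum_iv^{(i)}$ and $\eta\sim\mathcal N(0,N\sigma^2I)$.

Since $Ue_J=e_J$ for $J\le L$,
$$\zeta:=UV\in\mathbb Z^n+\frac12\sum_{i=1}^Ny^{(i)}e_{J^{(i)}}.$$
The lattice parts of all channels have added up to one lattice point. If no other channel uses slot $J^{(i)}$, then
$$y^{(i)}=2\zeta_{J^{(i)}}\bmod2.\tag{4}$$
A given channel shares its slot with probability at most $N/L\le N^{-\gamma}$.

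The inner product of a tag group with the $i$th normalized Hadamard row is a bit of $J^{(i)}-1$, as a sign, plus noise of variance $N\sigma^2$. By the Gaussian tail bound and Chebyshev's inequality, the following hold except with probability $O(n^{-2})$:

- all these tag noises, and all coordinates of $\eta$, are at most $1/10$ in absolute value;
- $\|v^{(i)}\|_\infty\le Bn^2$ for all $i$, so that $\|\zeta\|_\infty\le NBn^3$.

We work on this event.

**Decoding block by block.** The matrix $U^{-1}=\sum_{k<t}(I-U)^k$ has the same block pattern as $U$ and entries of $\mathrm{polylog}\,N$ bits. With subscripts denoting blocks,
$$s_b-\sum_{b'>b}(U^{-1})_{bb'}\zeta_{b'}=\zeta_b+\eta_b.$$
Rounding to the nearest half-integer thus recovers $\zeta$ exactly, from the last block to the first. This tolerates errors up to $1/8$. It therefore still works, as does the reading of the tags, after $s$ is rounded to multiples of $1/N$.

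**ReLU implementation.** If $\xi$ is within $1/4$ of an integer in $[0,2^{k+1})$, the leading binary digit of that integer is
$$\mathrm{ReLU}\big(2(\xi-2^k)+\tfrac32\big)-\mathrm{ReLU}\big(2(\xi-2^k)+\tfrac12\big).$$
Subtract $2^k$ times this digit and repeat. After an even shift, this computes $2\zeta_j$ and its parity in depth $O(\log N)$ and constant width per coordinate. A similar ramp reads the tag bits.

It remains to perform the $N$ lookups (4) in a table of $L$ bits. Sort the table entries and the queries together by slot with a sorting network [3], placing entries first in ties. Copy each table bit to the queries behind it by a prefix computation, and then sort by channel. This Boolean circuit has width $O((L+N)\log n)=o(n)$ and polylogarithmic depth. Each gate takes $O(1)$ ReLUs. $\square$

### 4.3 Why one input cannot be compressed

The label can be read by pairing $v$ with a vector of $\Gamma$ whose $J$th coordinate is odd. Such vectors are long, so noise destroys the pairing unless other measurements first remove that noise. Those measurements need denoising in turn. We show that this recursion cannot close in low dimension.

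Put
$$\tau=\big(B^{-2}+(2\pi\sigma^2)^{-1}\big)^{-1/2}=N^{-1/2+o(1)}.$$

**Proposition (Incompressibility).** *For large $N$, if $A$ has $m$ rows and*
$$m\le\beta n\,\frac{\log(B/T)}{\log(B/\tau)},\tag{5}$$
*then every prediction of $y$ from $Ax$ has error at least $\frac12-O(1/n)$.*

The proof occupies Appendices B and C.

To obtain Theorem 2(b), run the construction with an admissible pair $(\alpha,\beta')$, where $\beta'>\beta$, and with $B=N^C$. The fraction in (5) tends to $C/(C+\frac12)$, which exceeds $\beta/\beta'$ for a large constant $C$.

For the last sentence of the theorem take $B=2T$. The fraction is then $(2+o(1))/\log N$, and (3) gives SNR $O(N\log^4N)$.

## 5 Consequences for Width and Throughput

**Theorem 3 (Gain law).** *There are absolute constants $c,C>0$ such that, whenever $Q=\min(N,P)$ is sufficiently large,*
$$\frac{c\,Q}{\log^5Q}\le\operatorname{gain}(N,P)\le C\,Q.$$
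*Moreover, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $(1-\varepsilon)N\le\operatorname{gain}(N,P)\le N$ for all large $N$ and all $P\ge N^{C_\varepsilon}$.*

*Proof.* Inequality (1) bounds the gain by $N$. Theorem 1 with $\varepsilon=1/12$ bounds it by $O(1+P)$.

For the lower bound, fix an admissible pair. Take the second task of Theorem 2 with $N_0=\lfloor c_0Q/\log^4Q\rfloor$ channels. For a small constant $c_0$, its SNR is at most $Q$. Concatenating $\lceil N/N_0\rceil$ superpositions gives $w_N(1/4)\le2ND/N_0$, where the decoder fills an incomplete group with its own samples. On the other hand, $w_1(1/3)=\Omega(D/\log N_0)$. The gain is therefore $\Omega(N_0/\log N_0)$.

The last claim follows from the first task of Theorem 2 with $\beta=1-\varepsilon$. $\square$

**Operation count.** Consider layered networks in which each layer is charged the product of its input and output dimensions in multiply-accumulate operations. The scheme of Theorem 2(a), including binding, costs $D^2\,\mathrm{polylog}\,N$ for all $N$ inputs. By Theorem 2(b), a single-input network with error at most $1/3$ needs more than $\beta D$ neurons in its first layer, whatever its depth and activations. It therefore costs more than $\beta D^2$ per input. In this cost model, superposition is faster by a factor $N/\mathrm{polylog}\,N$ than the best downsized network.

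## 6 Related Work

DataMUX [2] and MIMONets [1] showed empirically that networks can process superposed inputs, and [1] gives tail bounds on the interference under random keys. Recent work superposes autoencoder latents and hyperdimensional queries [4, 5]. Capacity analyses of VSAs bound the dimension needed to retrieve or compare bundled symbols [6, 7]. Adler and Shavit [8] bound the number of neurons needed to compute with many sparse features of one input. To our knowledge, no earlier work determines the gain of joint linear encoding over the best task-specific compression of a single input, or shows that it can approach $N$.

Savings from treating independent instances together go back to Uhlig's mass production of Boolean circuits [9]. There all inputs are available separately, whereas our decoder sees only their sum.

Using a common group structure to decode a sum is due to Körner and Marton [10]. Its lattice forms are interference alignment [11] and compute-and-forward [12], which Ordentlich and Polyanskiy apply to recover unordered messages from many senders [13]. Our decoder is Babai's nearest-plane algorithm [14]. What we add is a lattice on which this decoding works although no narrow linear sketch preserves the label.

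The closest lower-bound technique is that of Gribelyuk et al. [15], who enlarge an integer sketch until its orthogonal lattice is smooth. Our corresponding step handles arbitrary real sketches of noisy inputs. It uses a determinant-minimizing sublattice, as in the canonical filtration [16], and the reverse Minkowski theorem of Regev and Stephens-Davidowitz [17]. Lemma 2 is an elementary relative of Siegel's mean value formula and the Gindikin–Karpelevich formula. Lemma 1 quantifies a principle familiar from compressed sensing [18], namely that a back-projected random sketch resembles its input plus Gaussian noise.

## 7 Conclusion

Superposition can achieve what no linear compression of individual inputs can: on suitable tasks it carries $N$ channels through a representation that is nearly minimal for one. Its gain is limited by the signal-to-noise ratio, and this limit is tight up to logarithmic factors. The keys that attain it agree on almost all coordinates, so that the interference stays in one lattice and can be removed jointly. This suggests examining alignment, alongside quasi-orthogonality, when keys are trained.

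## References

[1] N. Menet, M. Hersche, G. Karunaratne, L. Benini, A. Sebastian, and A. Rahimi, "MIMONets: Multiple-input-multiple-output neural networks exploiting computation in superposition," *NeurIPS*, 2023.

[2] V. Murahari, C. Jimenez, R. Yang, and K. Narasimhan, "DataMUX: Data multiplexing for neural networks," *NeurIPS*, 2022.

[3] K. E. Batcher, "Sorting networks and their applications," *AFIPS Spring Joint Computer Conference*, 1968.

[4] Q. Zhao et al., "Superposed latent autoencoder," arXiv:2609.01158, 2026.

[5] Q. Zhao, N. P. Pandey, Y. Tian, and T. Rosing, "Superposed inference for hyperdimensional computing," arXiv:2609.32320, 2026.

[6] E. P. Frady, D. Kleyko, and F. T. Sommer, "Theory of the superposition principle for randomized connectionist representations in neural networks," arXiv:1707.01429, 2017.

[7] K. L. Clarkson, S. Ubaru, and E. Yang, "Capacity analysis of vector symbolic architectures," arXiv:2301.10352, 2023.

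[8] M. Adler and N. Shavit, "On the complexity of neural computation in superposition," arXiv:2409.15318, 2024.

[9] D. Uhlig, "On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements," *Mathematical Notes*, vol. 15, 1974.

[10] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] G. Bresler, A. Parekh, and D. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[12] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] O. Ordentlich and Y. Polyanskiy, "Low complexity schemes for the random access Gaussian channel," *ISIT*, 2017.

[14] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, 1986.

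[15] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, "Lifting linear sketches: Optimal bounds and adversarial robustness," arXiv:2503.19629, 2025.

[16] D. R. Grayson, "Reduction theory using semistability," *Comment. Math. Helv.*, vol. 59, 1984.

[17] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Annals of Mathematics*, vol. 199, 2024.

[18] D. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *PNAS*, vol. 106, 2009.

## A Proof of the SNR Limit

**Lemma 1 (Simulating Gaussian noise).** *Let $m\ge0$ and $\nu>0$, and let $\Psi$ be an $m\times k$ standard Gaussian matrix. There is a randomized map that, for every $u\in\mathbb R^k$, turns $(\Psi,\Psi u)$ into a vector whose law is within total variation distance $3\|u\|/(\nu\sqrt{m+1})$ of $\mathcal N(u,\nu^2I)$.*

*Proof.* Shifting $\mathcal N(0,\nu^2I)$ by a vector $b$ changes it by at most $\|b\|/(\nu\sqrt{2\pi})$ in total variation. For $m=0$ it thus suffices to output $\mathcal N(0,\nu^2I)$.

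For $m\ge1$, put $w=\Psi u$ and $h=\|w\|/m$. Output $\Psi^Tw/m$, adding independent noise $\mathcal N(0,(\nu^2-h^2)I)$ if $h<\nu$. This is exact for $u=0$.

Otherwise let $\hat u=u/\|u\|$ and $\chi=\|w\|^2/(m\|u\|^2)$. The matrix $\Psi(I-\hat u\hat u^T)$ is independent of $w$. Given $w$ with $h<\nu$, the output therefore has law
$$\mathcal N\big(\chi u,\ \nu^2I-h^2\hat u\hat u^T\big).$$
Comparing densities shows that the covariance defect costs at most $1-\sqrt{1-h^2/\nu^2}\le h/\nu$. The conditional distance to the target is thus at most
$$\frac h\nu+\frac{|\chi-1|\,\|u\|}{\nu\sqrt{2\pi}}.$$
This bound holds trivially when $h\ge\nu$. Finally, $\mathbb Eh\le\|u\|/\sqrt m$ and $\mathbb E|\chi-1|\le\sqrt{2/m}$, and $(1+\pi^{-1/2})/\sqrt m\le3/\sqrt{m+1}$. $\square$

*Proof of Theorem 1.* A known shift can be absorbed by the decoder, so assume $\mathbb Ez=0$. Take a scheme of width $D=w_N(\delta)$. By (1) we may assume $0<D<\infty$. By minimality, the rows of $[A^{(1)}\cdots A^{(N)}]$ are independent. Orthonormalizing them loses no information, and gives
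$$\sum_iA^{(i)}A^{(i)T}=I,\qquad\sum_i\|A^{(i)}\|_F^2=D.$$

Let $\delta_i$ be the error in channel $i$. The average of $\delta_i+\varepsilon N\|A^{(i)}\|_F^2/(2D)$ is at most $\delta+\varepsilon/2$. Hence some channel, with matrix $A$ and input $x$, satisfies
$$\delta_i\le\delta+\frac\varepsilon2,\qquad F:=\|A\|_F^2\le\frac{3D}{\varepsilon N}.$$

Split the singular value decomposition as $A=A_++A_-$, where $A_+$ contains the singular values above $1/\sqrt2$. Then $\operatorname{rank}A_+\le2F$. Let $\Pi$ be the orthogonal projection onto the column space of $A_-$.

The other channels contribute Gaussian noise of covariance $\sigma^2(I-AA^T)\succeq\sigma^2\Pi/2$. So, jointly with $(x,y)$, the vector $s$ is distributed as
$$A_+x+\Big(A_-x+\frac\sigma{\sqrt2}\Pi g'\Big)+Z,$$
where $g'$ is standard Gaussian and $(x,y)$, $g'$, $Z$ are independent.

A single-input scheme can measure $A_+x$ and sample $Z$. It simulates the bracket by Lemma 1, applied in the column space of $A_-$ with $m=\lfloor72(1+P)F/\varepsilon^2\rfloor$. Since $\mathbb E\|A_-x\|^2\le(1+P)\sigma^2F$, this increases the error by at most
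$$3\sqrt{\frac{2(1+P)F}{m+1}}\le\frac\varepsilon2.$$
Some fixed $\Psi$ does at least as well as a random one. The resulting width is at most $2F+m\le222(1+P)D/(\varepsilon^3N)$. $\square$

## B Sublattices of the Layered Lattice

The determinant of a lattice is its covolume in its span, and the zero lattice has determinant 1. Write $M|_j$ for the projection of $M$ onto the first $j$ coordinates. Then $\Gamma|_j=\mathbb Z^jU_j$, where $U_j$ is the leading $j\times j$ submatrix of $U$.

Let $M\subseteq\Gamma|_u$ be a sublattice. Call $j\le u$ a *pivot* if $\operatorname{rank}M|_j>\operatorname{rank}M|_{j-1}$. The lattice $M$ has a basis $KU_u$, with $K$ an integer matrix in row echelon form. The leading entries of $K$ and $KU_u$ agree and sit at the pivots. The minor on the pivot columns is thus a nonzero integer, and the Cauchy–Binet formula gives
$$\det M\ge1.\tag{6}$$

Let $\ell(M)$ count the pairs $(i,j)$ in which $i$ is a pivot, $j\le u$ is not a pivot, and the block of $i$ precedes the block of $j$.

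**Lemma 2 (Determinant growth).** *For large $n$, the matrix $U$ can be chosen with entries of $O(\log^3n)$ bits so that, for all $L\le u\le n$ and all sublattices $M\subseteq\Gamma|_u$ of rank $r\ge1$,*
$$(\det M)^{r+u/\log n}\prod_{j\le u}\det M|_j\ \ge\ 32^{-ru}\Big(\frac u{2\pi\log n}\Big)^{\ell(M)/2}.\tag{7}$$

*Proof.* First draw the free entries of $U$ independently and uniformly from $[0,1]$. Fix $u$ and a set $S\subseteq\{1,\dots,u\}$ of $r\ge1$ pivots. This determines $\ell$. Put
$$h=r+\frac u{\log n},\qquad\theta=\sqrt{\frac{2\pi\log n}u}\le1.$$
For $M\subseteq\Gamma|_j$ define
$$\Phi_j(M)=(\det M)^{-h}\prod_{i\le j}(\det M|_i)^{-1}.$$
Let $Z_j$ be the sum of $\Phi_j(M)$ over all sublattices of $\Gamma|_j$ with pivot set $S\cap\{1,\dots,j\}$, and let $Z_0=1$.

We reveal $U$ one column at a time. Condition on $U_{j-1}$ and fix a lattice $M'$ counted by $Z_{j-1}$. Let it have rank $p$, basis $KU_{j-1}$ with $K$ in echelon form, and Gram matrix $G$. We sum over all $M$ counted by $Z_j$ with $M|_{j-1}=M'$.

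*Case $j\in S$.* The vectors of $M$ that vanish before position $j$ form $k\mathbb Ze_j$ for an integer $k\ge1$. For given $k$, the last coefficient of each of the other $p$ basis vectors is free modulo $k$. This gives $k^p$ lattices, each with $\det M=k\det M'$. By (6) and $h-p\ge1$, their total weight is at most
$$\Phi_{j-1}(M')\sum_{k\ge1}k^{p-h-1}\le2\,\Phi_{j-1}(M').$$

*Case $j\notin S$.* The basis acquires a column $w=k+K\omega$, where $\omega=(U_{ij})_{i<j}$ and $k\in\mathbb Z^p$ is arbitrary. The new Gram matrix is $G+ww^T$, so
$$\Phi_j(M)=\frac{\Phi_{j-1}(M')}{\det M'}\big(1+w^TG^{-1}w\big)^{-(h+1)/2}.$$
The last factor equals $\mathbb E_\lambda\exp(-\lambda w^TG^{-1}w)$, where $\lambda$ is Gamma distributed with shape $(h+1)/2$ and scale 1. By Poisson summation,
$$\frac1{\det M'}\sum_{k\in\mathbb Z^p}e^{-\lambda w^TG^{-1}w}=\Big(\frac\pi\lambda\Big)^{p/2}\sum_{\xi\in\mathbb Z^p}e^{-\pi^2\xi^TG\xi/\lambda}\,e^{2\pi\mathrm i\,\xi^TK\omega}.\tag{8}$$

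Let $p'$ of the pivots lie in blocks preceding that of $j$. Averaging over $\omega$ keeps only those $\xi$ for which $\xi^TK$ vanishes on these blocks. By the echelon form, such $\xi$ vanish on the first $p'$ rows of $K$.

For these $\xi$, the integer vector $\xi^TK$ is supported in the block of $j$, where $U_{j-1}$ acts as the identity. Hence $\xi^TG\xi=\|\xi^TK\|^2$. Moreover, the entries of $\xi^TK$ at the remaining $p-p'$ pivots determine $\xi$.

Since $\sum_{k\in\mathbb Z}e^{-\pi^2k^2/\lambda}\le1+\sqrt{\lambda/\pi}$, the average of (8) over $\omega$ is at most
$$(\pi/\lambda)^{p'/2}\big(1+\sqrt{\pi/\lambda}\big)^{p-p'}.$$
Log-convexity of the Gamma function gives, for integers $0\le k\le r$,
$$\mathbb E(\pi/\lambda)^{k/2}\le\prod_{i=1}^k\sqrt{\frac{2\pi}{h-i}}\le\theta^k.$$
Expanding the binomial, the expected total weight is at most $2^r\theta^{p'}\Phi_{j-1}(M')$.

*Union bound.* The values $p'$ add up to $\ell$ over the non-pivots. Hence $\mathbb EZ_u\le2^{ru}\theta^\ell$, and $Z_u>4^{ru}\theta^\ell$ has probability at most $2^{-ru}$. Summing over $u$ and $S$ gives
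$$\sum_{u\ge L}\big((1+2^{-u})^u-1\big)<1.$$
Some real matrix $U$ therefore satisfies (7) with 4 in place of 32.

*Rounding.* We have $\|U_j^{-1}\|\le\sum_{k<t}n^k\le2n^t$. Round the entries to $\lceil(t+1)\log n\rceil+2$ binary places. This replaces each $U_j$ by $U_j(I+\Delta_j)$ with $\|\Delta_j\|\le1/2$. For a fixed coefficient matrix $K$, the pivots are unchanged and each determinant shrinks by a factor of at most $2^r$. The exponents on the left of (7) add up to $h+u\le3u$, so the loss is at most $8^{ru}$. $\square$

Fix this $U$, and put $R=T/\tau=n^{\alpha/2+o(1)}$.

**Lemma 3 (Dense sublattices miss the label).** *Let $N$ be large. Suppose that $M\subseteq\Gamma$ has rank at most $\beta n$, and that $\det M|_j\le R^{r(j)}$ for all $j$, where $r(j)=\operatorname{rank}M|_j$. Then $M|_L=0$.*

*Proof.* Suppose $r(L)\ge1$. Choose an integer $u\in[L,n]$ that minimizes $r(u)/u^q$, and write $r=r(u)$. Comparison with $n$ gives $1\le r\le\beta n(u/n)^q$. Hence
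$$r\le\beta u,\qquad u\ge n^{1-1/q}.$$
By the choice of $\gamma$, we have $L=o(u/\log n)$. Comparison with each $j\in[L,u]$ gives
$$X:=\sum_{j\le u}r(j)\ge r\sum_{j=L}^u(j/u)^q\ge ru\Big(\frac1{q+1}-\frac Lu\Big).$$

The number $X$ counts the pairs $i\le j\le u$ in which $i$ is a pivot. At most $r^2/2$ of them consist of two distinct pivots. At most $2ru/\log n$ of them lie within one block. Therefore
$$\ell(M|_u)\ge X-\frac{r^2}2-\frac{2ru}{\log n}.$$

Applying (7) to $M|_u$ and using the hypothesis yields
$$\Big(r^2+\frac{ru}{\log n}+X\Big)\log R\ge\frac{\ell(M|_u)}2\log\frac u{2\pi\log n}-5ru.$$
Put $a=X/(ru)\in[\frac1{q+1}-o(1),1]$ and $b=r/u\le\beta$. Dividing by $\frac12ru\log n$ gives
$$\alpha\ge\Big(1-\frac1q\Big)\frac{a-b/2}{a+b}-o(1),$$
with an error term that is uniform in $M$. The fraction increases in $a$ and decreases in $b$. At $a=1/(q+1)$ and $b=\beta$ it equals the fraction in (2). This contradicts (2) for large $N$. $\square$

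## C Proof of Incompressibility

For a positive definite matrix $\Omega$, let $\det_\Omega M$ denote the determinant of $M\subseteq\Gamma$ in the norm $\|\xi\|_\Omega^2=\xi\Omega\xi^T$. Define
$$\Theta_\Omega(b)=\sum_{v\in\Lambda+b}\exp(-\pi v^T\Omega^{-1}v).$$
Call a sublattice $M\subseteq\Gamma$ *extremal* for $\Omega$ if it minimizes $\det_\Omega M/T^{\operatorname{rank}M}$. One exists, because only finitely many sublattices have determinant below any given bound.

**Lemma 4 (Invisible shifts).** *If $M$ is extremal for $\Omega$ and $c\in M^\perp$, then for every $b\in\mathbb R^n$,*
$$\Theta_\Omega(b+c)\le\frac{n+1}{n-1}\,\Theta_\Omega(b).$$

*Proof.* Minimality implies $M=\Gamma\cap\operatorname{span}M$. Let $E=M^\perp$, equipped with the quadratic form $\Omega^{-1}$. The lattice $\Lambda\cap E$ has full rank in $E$. Its dual is $\Gamma/M$, with the quotient norm of $\|\cdot\|_\Omega$.

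By minimality, each sublattice $M'/M$ of rank $k$ has determinant $\det_\Omega M'/\det_\Omega M\ge T^k$. Theorem 4 in Appendix D, applied to $T^{-1}(\Gamma/M)$, gives
$$\sum_{0\ne\xi\in\Gamma/M}e^{-\pi\|\xi\|^2/\log n}\le\frac12.$$
Raising to the power $\log n\ge1$ gives
$$\sum_{0\ne\xi\in\Gamma/M}e^{-\pi\|\xi\|^2}\le\frac1n.$$

By Poisson summation, the Gaussian mass of any translate $(\Lambda\cap E)+b'$ therefore equals $C(b'+E)(1\pm1/n)$. Here $C(b'+E)>0$ depends only on the affine plane $b'+E$. Partition $\Lambda+b$ into such translates. Adding $c\in E$ preserves all their planes, which proves the claim. $\square$

**Lemma 5 (Normalization and variance).** *The masses $\rho_B(\Lambda+b)$, for $b\in\mathbb R^n$, agree up to a factor $\frac{n+1}{n-1}$. The vector $v$ of Section 4.1 satisfies $\mathbb E\langle\xi,v\rangle^2\le B^2$ for every unit vector $\xi$.*

*Proof.* By (6) and $B\ge T$, the zero lattice is extremal for $\Omega=B^2I$. Lemma 4 gives the first claim.

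Conditional on the coset $\Lambda+c$, completing the square gives
$$\mathbb E\,e^{2\sqrt\pi\langle\xi,v\rangle/B}=e\cdot\frac{\rho_B(\Lambda+c-B\xi/\sqrt\pi)}{\rho_B(\Lambda+c)}\le3.$$
Average over $\pm\xi$ and use $\cosh a\ge1+a^2/2$. This yields $\mathbb E\langle\xi,v\rangle^2\le B^2/\pi$. $\square$

*Proof of the Proposition.* Reveal $J$ to the classifier. Given $J$, the label is still uniform, and the noisy tag is independent of the label and the first $n$ coordinates. It thus suffices to consider the observation
$$w=\Pi(v+\sigma g),$$
where $\Pi$ is the orthogonal projection onto the row space of the first $n$ columns of $A$. Its rank is at most $m$.

*The likelihood.* Put
$$\Omega=\tau^2\Pi+B^2(I-\Pi),\qquad\mu=\frac{B^2}{B^2+2\pi\sigma^2}\,w.$$
Completing the square gives
$$\frac{\|v\|^2}{B^2}+\frac{\|w-\Pi v\|^2}{2\pi\sigma^2}=\frac{\|w\|^2}{B^2+2\pi\sigma^2}+(v-\mu)^T\Omega^{-1}(v-\mu).$$
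Up to a factor that does not depend on $y$, the density of $w$ given $(J,y)$ is therefore
$$\frac{\Theta_\Omega(\frac y2e_J-\mu)}{\rho_B(\Lambda+\frac y2e_J)}.\tag{9}$$

Let $M$ be extremal for $\Omega$, of rank $r$. We check the two hypotheses of Lemma 3.

*The rank is small.* On $\operatorname{span}M$, the form $\Omega$ has all eigenvalues in $[\tau^2,B^2]$, and all but at most $m$ of them equal $B^2$. Comparison with the zero lattice and (6) give
$$T^r\ge\det\nolimits_\Omega M\ge B^r(\tau/B)^m.$$
Thus $r\log(B/T)\le m\log(B/\tau)$, and (5) implies $r\le\beta n$.

*The projections are dense.* Let $M_0$ be the kernel of the projection $M\to M|_j$. By minimality, $M/M_0$ has determinant at most $T^{r(j)}$ in the quotient $\Omega$-norm. Since $\Omega\succeq\tau^2I$, this norm is at least $\tau$ times the Euclidean norm of the first $j$ coordinates. Hence
$$\det M|_j\le(T/\tau)^{r(j)}=R^{r(j)}.$$

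Lemma 3 now gives $M|_L=0$, so $e_J\in M^\perp$. By Lemmas 4 and 5, the two values of (9) agree up to a factor $\big(\frac{n+1}{n-1}\big)^2$ for every $w$. Each label thus has posterior probability $\frac12\pm O(1/n)$. $\square$

## D Supporting Theorem

We use the following published result.

**Theorem 4 (Reverse Minkowski [17, Theorem 1.2]).** *Let $\mathcal L$ be a Euclidean lattice of rank at most $n$ in which every sublattice has determinant at least 1. With $t_0=10(\log n+2)$,*
$$\sum_{\xi\in\mathcal L}\exp(-\pi t_0^2\|\xi\|^2)\le\frac32.$$

## E Limitations

The tasks in Theorem 2 are synthetic and asymptotic, and $U$ is obtained by the probabilistic method. We do not show that natural data has this structure, or that training finds the keys and the network. Whether independent random keys can attain a polynomial gain remains open.

All comparisons assume linear binding. A nonlinear encoder applied to each input could compute the label itself. The operation count in Section 5 concerns dense layered networks and gives no lower bound for sparse networks or general circuits.

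Theorem 1 needs the isotropic Gaussian noise and a positive slack in error. A factor $\log^5Q$ remains between the general bounds of Theorem 3.
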